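\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
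\newcommand{\drm}{\mathrm{d}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Learning the Follower's Response in Mean-Field LQ Stackelberg Games with Random Coefficients: Conditions for Exact Identification and an Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether finitely many exploratory leader controls determine the follower's response in a stochastic mean-field linear-quadratic Stackelberg game with uniformly convex costs. The system matrices and the follower's weights are unknown, bounded and random, with no Markov structure or regularity. Each play reveals the follower's control and the state exactly, as stochastic processes. Without mean-field terms, $n+1$ randomly drawn controls almost surely determine the whole response map, and hence the equilibrium, where $n$ is the state dimension. One control is enough if the follower does not act on the diffusion. With mean-field terms, suppose that the leader can shift the drift freely without affecting the diffusion, and that the follower has a positive definite terminal weight and no redundant control. Then a number of plays quadratic in the dimensions suffices if the follower can also shift the drift in this way, or if his system matrices are constant and satisfy a Kalman-type inclusion. For constant matrices and state-independent diffusion, this inclusion is also necessary. When it fails, there are an initial state and a leader cost for which the worst-case regret stays above a fixed positive constant after any finite number of adaptive plays.
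\end{abstract}

\end{frontmatter}

\section{Introduction}

In a Stackelberg game the leader commits to a control and the follower replies optimally. Apart from her own cost, all that the leader needs is the response map, which sends her control to the follower's control and the resulting state. In the stochastic linear-quadratic (LQ) game of Yong \cite{Yong02} this map is affine. It acts on an infinite-dimensional space of adapted processes, and it is not causal, because the follower reacts to what has been announced for the future.

Mean-field LQ control was solved for deterministic coefficients in \cite{Yong13}, and was studied with operator and random coefficients in \cite{WYY,XX}. Yang, Xiong and Wang \cite{YXW} consider the Stackelberg game with both mean-field terms and random coefficients. Their solver learns the follower's response from finitely many exploratory leader controls, and then optimizes the leader against the learned response. This raises a question that comes before any choice of network or training rule: can finitely many responses determine the response map at all? For a general affine map they cannot. Nor does counting parameters help, since each random coefficient is an arbitrary function of time and of the Brownian path. We study the question in its black-box form, in which the leader is given none of these coefficients.

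Recovering a quadratic cost from optimal behavior is Kalman's inverse problem \cite{Kalman}. See \cite{JM} for its uniqueness theory with constant matrices, and \cite{Gunther} for infinite-horizon Nash games with multiplicative noise. Learning a follower has been studied for finite games \cite{LCM,WSFX}, and for LQ games with finitely many unknown parameters \cite{Ward,HRYZ}. Alvarez, Ekren, Kratsios and Yang \cite{AEKY} approximate response operators by neural operators on compact sets of adapted controls. For time-invariant linear systems, one sufficiently rich trajectory determines all others \cite{Willems}. We know of no earlier result on exact identification of the response from a bounded number of plays when the coefficients are arbitrary adapted processes.

A play, for us, reveals the follower's control and the state exactly, as adapted processes. In the population reading of the model, this is the cross-section produced by one round of the game. Under standard boundedness and convexity assumptions, we prove the following.
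\begin{itemize}
\item Without mean-field terms, $n+1$ randomized plays determine the response map and the Stackelberg equilibrium with probability one (Theorem~\ref{th:nomf}). No controllability or regularity is needed, and both players may control the diffusion. One play suffices if the follower does not control the diffusion.
\item With mean-field terms, $2(n+1)(n+m_1)+n^2+m_2+3$ plays suffice, where $m_1,m_2$ are the control dimensions (Theorem~\ref{th:mf}). Here the leader must be able to shift the drift freely without affecting the diffusion, and the follower must have a positive definite terminal weight and no redundant control. In addition, either the follower can shift the drift in the same way, or his system matrices are constant and satisfy an inclusion of controllability subspaces. His weights may be random in both cases.
\item In the constant case with state-independent diffusion, the inclusion is also necessary (Corollary~\ref{cor:iff}). It says that every direction in which the follower can move the mean is one in which he could move the state without the mean field. If it fails, then for a suitable initial state and leader cost, no finite number of plays brings the worst-case regret below a fixed positive constant (Theorem~\ref{th:no}).
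\end{itemize}
Thus the interaction of mean-field terms with random coefficients, which is an obstacle to decoupling in \cite{XX,YXW}, can also be an obstacle to every method of learning the response from plays.

Several ideas in the proofs have precedents. Encoding infinitely many experiments in one source was used for the wave equation in \cite{HLO}. Centered individual perturbations that leave the aggregate unchanged are used in \cite{WX}, and the effect that they miss is the ``missing intercept'' of macroeconomics \cite{Wolf}. Our treatment of the mean weights is related to the secant argument for generic embeddings \cite{SYC}. The lower bound combines the Bayesian method for adaptive linear information \cite{Heinrich} with the integration by parts behind the van Trees inequality \cite{GL}.

Section~\ref{sec:model} sets out the model and the identification problem. Section~\ref{sec:theory} contains the positive results and Section~\ref{sec:no} the obstruction. Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

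\section{Model and Preliminaries}\label{sec:model}

\subsection{Model}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\cF,\mathbb P)$, with augmented filtration $\FF=(\cF_t)_{t\le T}$. Adapted processes are taken progressively measurable. The follower chooses $u\in\cU_1=L^2_\FF(\RR^{m_1})$ and the leader chooses $v\in\cU_2=L^2_\FF(\RR^{m_2})$. Write $\bar X=\EE X$, $\bar u=\EE u$ and $\bar v=\EE v$. As in \cite{YXW}, the state starts from a fixed $X(0)=x\in\RR^n$ and satisfies
\begin{equation}\label{eq:state}
\drm X=(A_1X+A_2\bar X+B_1u+B_2v+b)\,\drm t+(C_1X+C_2\bar X+D_1u+D_2v+\sigma)\,\drm W .
\end{equation}
The follower minimizes
\begin{equation}\label{eq:cost}
J_1=\EE\Big\{\int_0^T\big[QX\cdot X+\bar Q\bar X\cdot\bar X+Ru\cdot u+\bar R\bar u\cdot\bar u\big]\drm t+GX(T)\cdot X(T)\Big\}.
\end{equation}
The leader's cost $J_2$ has the same form, with $v$ in place of $u$ and weights $Q_2,\bar Q_2,R_2,\bar R_2,G_2$. The barred weights enter only through their expectations, so we take them deterministic. The following assumptions hold throughout.

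\medskip\noindent\textbf{(H1)} $A_i,B_i,C_i,D_i$ are bounded and adapted, and $b,\sigma\in L^2_\FF(\RR^n)$.

\smallskip\noindent\textbf{(H2)} All weights are bounded, symmetric and positive semidefinite. Running weights are adapted, terminal weights are $\cF_T$-measurable, and $R,R_2\ge\delta I$ for some $\delta>0$.

\medskip
For each $v$ the follower has a unique optimal control $u$. The \emph{response map} is $\cM(v)=(u,X)$. It is continuous and affine, and $M$ denotes its linear part. A \emph{play} consists of announcing a control $v$ and observing $\cM(v)$. Equivalently, the leader observes the joint law of $(W,u,X)$.

The leader knows $T$, the dimensions and her own cost. She draws her exploratory controls, called the \emph{design}, on a separate probability space with probability $\bP$ and expectation $\bE$. Each realized control is an ordinary element of $\cU_2$ and is announced in full.

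\medskip\noindent\textbf{Problem (ID).} Given a class of games, find a design with $N$ controls and a Borel rule that uses only the design and the $N$ observations, such that for every game in the class the rule returns $\cM$ with $\bP$-probability one.

\medskip
In that case we say that the class is \emph{identified by $N$ plays}. Here ``Borel'' means that the value of the returned map at each $v$ is a Borel function of the data. Once $\cM$ is known, the leader's cost is a known uniformly convex quadratic function of $v$. Its minimizer, the Stackelberg control, is the limit of its Galerkin approximations and is therefore identified too.

\subsection{Preliminaries}

Let $\cX=L^2_\FF(\RR^n)\times L^2_{\cF_T}(\RR^n)$ and $\cZ=\cU_1\times\cX$. We identify a state process with $(X,X(T))\in\cX$. Then \eqref{eq:state} reads $X=L_1u+L_2v+X^\circ$ with bounded operators $L_i:\cU_i\to\cX$. By It\^o's formula, $L_i^*(q,\zeta)=B_i^\top Y+D_i^\top Z$, where
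\begin{equation}\label{eq:bsde}
\drm Y=-\big(A_1^\top Y+C_1^\top Z+\EE[A_2^\top Y+C_2^\top Z]+q\big)\drm t+Z\,\drm W,\qquad Y(T)=\zeta .
\end{equation}
Let $\cW$ be the linear space of tuples $w=(Q,\bar Q,R,\bar R,G)$ as in (H2), but without sign conditions. For $w\in\cW$ put
\[
\bR_wu=Ru+\bar R\bar u,\quad \bQ_w(X,\zeta)=(QX+\bar Q\bar X,G\zeta),\quad \Res(w;u,X)=\bR_wu+L_1^*\bQ_wX .
\]
From now on $w$ denotes the true weights, and $w'=(Q',\bar Q',R',\bar R',G')$ denotes a candidate. The follower's optimality condition is $\Res(w;u,X)=0$, which is linear in the weights. Hence $Mv=(u,X)$ is given by
\begin{equation}\label{eq:M}
X=(I+L_1\bR_w^{-1}L_1^*\bQ_w)^{-1}L_2v,\qquad u=-\bR_w^{-1}L_1^*\bQ_wX .
\end{equation}
The inverse exists because a product of two nonnegative operators has nonnegative spectrum.

The \emph{individual game} is obtained by deleting $A_2,C_2,\bar Q,\bar R,b,\sigma$. Its objects carry a superscript $0$. Its optimal pair from the initial state $y$ is $Sy+M^0v$, with $S:\RR^n\to\cZ$ linear. If $\drm\Phi=A_1\Phi\,\drm t+C_1\Phi\,\drm W$ and $\Phi(0)=I$, then
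\begin{equation}\label{eq:Gamma}
(L_1^0u)(t)=\Phi(t)\Gamma_tu,\qquad \Gamma_tu=\int_0^t\Phi^{-1}\big[(B_1-C_1D_1)u\,\drm s+D_1u\,\drm W\big].
\end{equation}

We use the following fact repeatedly.

\medskip\noindent\textbf{(HS)} For $k\in L^2_\FF$, the operator $\xi\mapsto\EE[\xi k(\cdot)]$ from $L^2(\Omega)$ to $L^2(0,T)$ is Hilbert--Schmidt, with Hilbert--Schmidt norm $\|k\|$. In particular, $\EE[\xi_lk(\cdot)]\to0$ for every orthonormal sequence $(\xi_l)$.

\medskip
Player $i$ has a \emph{drift channel} if there is a bounded adapted matrix process $E_i$ with $B_iE_i=I_n$ and $D_iE_i=0$.

\begin{lemma}\label{lem:dense}
If the leader has a drift channel, the state components of $M(E_2f)$, $f\in L^2_\FF(\RR^n)$, are dense in $\cX$. The same holds for $M^0$.
\end{lemma}

\begin{proof}
By \eqref{eq:M}, it suffices to show that $L_2E_2$ has dense range. Its adjoint sends $(q,\zeta)$ to the process $Y$ of \eqref{eq:bsde}. If $Y=0$, then $\zeta=0$, $Z=0$ and $q=0$.
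\end{proof}

\section{Theory of the Problem (ID)}\label{sec:theory}

One design serves for all our positive results. Fix an orthonormal basis $(e_i)$ of $\cU_2$ consisting of bounded processes, and a map $\iota:\mathbb N\to\mathbb N$ that takes every value infinitely often. Let $\tau_j=2^{-j}T$. Let $\xi_{j,l}$, $1\le l\le8^j$, be the signs of the increments of $W$ over $8^j$ equal subintervals of $[0,\tau_j]$. For fixed $j$ they are orthonormal.

Under $\bP$, draw independently $I_j$ uniform on $\{1,\dots,8^j\}$ and $\gamma_{ik}$ standard normal. Put $\xi_j=\xi_{j,I_j}$ and
\begin{equation}\label{eq:design}
v_0=\sum_{j\ge1}2^{-j}\xi_j\one_{(\tau_j,T]}\,e_{\iota(j)},\qquad v_k=\sum_{i\ge1}2^{-i}\gamma_{ik}e_i\quad(k\ge1).
\end{equation}
The leader plays $v_0,v_0+v_1,\dots,v_0+v_K$. She thus learns $\cM(v_0)$ and $Mv_1,\dots,Mv_K$. For $k\ge1$, the control $v_k$ lies outside any given proper closed subspace of $\cU_2$ almost surely.

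\subsection{Solving the Problem (ID) without mean-field terms}

The signs $\xi_j$ act as a code. They are known early, so the follower's later behavior carries the same signs. They are drawn from large orthonormal families, so they are almost uncorrelated with everything else. The first play therefore contains infinitely many experiments on the individual game. A follower who controls the diffusion hedges against the signs while they are being revealed, and this displaces the initial states of those experiments.

\begin{proposition}\label{prop:code}
There are Borel functions $y_i\in\RR^n$ and $z_i\in\cZ$ of $(I_j)_{j\ge1}$ and $\cM(v_0)$ such that, for every game satisfying (H1) and (H2), $\bP$-almost surely,
\begin{equation}\label{eq:zi}
z_i=Sy_i+M^0e_i\qquad\text{for all }i.
\end{equation}
If $D_1=0$, then also $y_i=0$ for all $i$.
\end{proposition}

The proof, which allows mean-field terms, is in \ref{app:code}.

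\begin{theorem}\label{th:nomf}
The class of all games satisfying (H1) and (H2) with $A_2=C_2=0$, $\bar Q=0$ and $\bar R=0$ is identified by $n+1$ plays. Its subclass with $D_1=0$ is identified by one play.
\end{theorem}

\begin{proof}
Here $M=M^0$. By \eqref{eq:zi}, $M(\sum c_ie_i)=\sum c_iz_i$ for every finite sum with $\sum c_iy_i=0$. These sums are dense in a closed subspace of codimension at most $n$, which is all of $\cU_2$ if $D_1=0$. The controls $v_1,\dots,v_n$ are independent of this subspace, so almost surely they complete it to $\cU_2$. Thus $M$ is known on a countable total set, and Gram--Schmidt orthogonalization gives it everywhere by Borel operations. Finally, $\cM(v)=\cM(v_0)+M(v-v_0)$.
\end{proof}

\begin{remark}
No deterministic finite design identifies these classes. Take $\drm X_1=\one_{[0,T/2]}u\,\drm t$, $\drm X_2=v\,\drm t$, $Q=0$, $R=1$ and $G=\left(\begin{smallmatrix}1&g\\ g&1\end{smallmatrix}\right)$. A play depends on $g$ only through $\EE[gX_2(T)\mid\cF_{T/2}]$. Given $N$ controls, choose $N+1$ disjoint events $\Omega_l$ of positive probability, independent of $\cF_{T/2}$. There is an $\cF_{T/2}$-measurable unit vector $(a_l)$ for which $g=\sum a_l\one_{\Omega_l}$ makes all $N$ conditional expectations vanish. This $g$ gives the same observations as $g=0$. Its response map is different, because $X_2(T)$ ranges over a dense set.
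\end{remark}

\subsection{Solving the Problem (ID) with mean-field terms}

The code removes the mean field, so the first play no longer gives $M$ directly. We recover a model instead. When $A_1,A_2,B_1,C_1,C_2,D_1$ are constant deterministic matrices, define the following subspaces of $\RR^n$:
\begin{itemize}
\item $\VV$ is the smallest subspace that contains $\ran B_1+\ran D_1$ and is invariant under $A_1$ and $C_1$;
\item $\bar\VV$ is the smallest subspace that contains $\ran B_1$ and is invariant under $A_1+A_2$;
\item $\VV^+$ is the smallest subspace that contains $\VV+(C_1+C_2)\bar\VV$ and is invariant under $A_1$ and $C_1$.
\end{itemize}
If $X=L_1u$, then $\bar X'=(A_1+A_2)\bar X+B_1\bar u$, and $\tilde X=X-\bar X$ satisfies
\[
\drm\tilde X=[A_1\tilde X+B_1(u-\bar u)]\drm t+[C_1\tilde X+(C_1+C_2)\bar X+D_1u]\drm W .
\]
Consequently,
\begin{equation}\label{eq:spaces}
\bar X(t)\in\bar\VV,\qquad X(t)-\bar X(t)\in\VV^+\qquad\text{whenever }X=L_1u .
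\end{equation}
We introduce two further assumptions.

\medskip\noindent\textbf{(H3)} The leader has a drift channel, $G$ is positive definite a.s., and $\ker B_1\cap\ker D_1=\{0\}$ a.e.

\smallskip\noindent\textbf{(H4)} One of the following holds.
\begin{itemize}
\item[(a)] The follower has a drift channel. In this case we put $\VV=\RR^n$.
\item[(b)] $A_1,A_2,B_1,C_1,C_2,D_1$ are constant and deterministic, and $\bar\VV+(C_1+C_2)\bar\VV\subset\VV$.
\end{itemize}

In case (a) all coefficients may be random. The inclusion in (b) holds whenever $(A_1,B_1)$ is controllable, so it allows a follower with a scalar control. In both cases $L_1u$ takes its values in $\VV$.

We recover in turn the dynamics, the random weights and the mean weights. The proofs are in \ref{app:mf}.

\begin{lemma}\label{lem:dyn}
Let (H3) hold and $K\ge2n+m_1+m_2$. Then the plays determine all coefficients of \eqref{eq:state} by a Borel rule, $\bP$-almost surely.
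\end{lemma}

The next result shows that the individual game fixes the relevant part of the random weights up to one constant matrix. Define
\[
\cW_0=\{w'\in\cW:\ \bQ^0_{w'}L_1^0=\bQ^0_wL_1^0R^{-1}R'\},\qquad \Lambda w'=(Q'|_\VV,\,R',\,G'|_\VV).
\]
The linear space $\cW_0$ does not depend on the design.

\begin{proposition}\label{prop:rigid}
Let (H3) and (H4) hold, and let $(z_i)$ satisfy \eqref{eq:zi}.
\begin{itemize}
\item[(i)] If $w'$ satisfies (H2) and $\Res^0(w';z_i)=0$ for all $i$, then $w'\in\cW_0$.
\item[(ii)] $\dim\Lambda\cW_0\le n^2$.
\end{itemize}
\end{proposition}

The mean weights are invisible in the individual game, and they still range over an infinite-dimensional space. In the following statement it is essential that the exceptional set does not depend on them.

\begin{proposition}\label{prop:mean}
Let (H4) hold and put $K_0=2(n+1)(n+m_1)+2$. Then $\bP$-almost surely the following holds for all $w'\in\ker\Lambda$ simultaneously: if $\Res(w';Mv_k)=0$ for $1\le k\le K_0$, then $\Res(w';Mv)=0$ for every $v\in\cU_2$.
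\end{proposition}

These results lead to the following reconstruction, with $K=K_0+n^2+m_2$.
\begin{description}
\item[Stage I: Decoding.] Compute $(z_i)$ by Proposition~\ref{prop:code} and the dynamics by Lemma~\ref{lem:dyn}.
\item[Stage II: Fitting the follower.] Find positive semidefinite weights $w'\in\cW$ with $R'\ge I$ that solve the linear equations
\begin{equation}\label{eq:fit}
\Res^0(w';z_i)=0\quad(i\ge1),\qquad \Res(w';Mv_k)=0\quad(1\le k\le K).
\end{equation}
Take the least integer that bounds some such solution in $L^\infty$. Among the solutions with this bound, take the one of least $L^2$ norm.
\item[Stage III: Solving for the leader.] Return the response map of the fitted model, and minimize $J_2$ against it.
\end{description}

\begin{theorem}\label{th:mf}
For every game satisfying (H1)--(H4), the reconstruction returns the true response map and the true Stackelberg control with $\bP$-probability one. The rule is Borel, so this class is identified by
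\[
2(n+1)(n+m_1)+n^2+m_2+3
\]
plays.
\end{theorem}

The number of plays does not depend on $T$ or on the size of the coefficients. The leader does not need to know the drift channels, or which case of (H4) holds.

\section{A Mean-Field Obstruction}\label{sec:no}

Suppose that the follower can move some coordinate of the state, but only by a deterministic amount. He then reacts to a random weight on that coordinate only through one expectation, and no code can extract more than one number per play.

An \emph{adaptive procedure with $N$ plays} chooses each control as a Borel function of a random seed and the earlier observations. It then outputs a control $\hat v$ in the same way. Its \emph{regret} is the leader's cost at $\hat v$ minus her Stackelberg value.

\begin{theorem}\label{th:no}
Fix dynamics satisfying (H1) in which $A_1,A_2,B_1,C_1,C_2,D_1$ are constant and deterministic and the leader has a drift channel. Suppose that $\bar\VV\not\subset\VV^+$. Then there are a unit vector $\eta$, an initial state, leader weights satisfying (H2), and $c_*>0$ with the following property. For every $N$ and every adaptive procedure with $N$ plays, there is an $\cF_{T/2}$-measurable $g$ with $|g|\le1/2$ such that the expected regret against the follower
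\begin{equation}\label{eq:hard}
Q=\bar Q=I,\qquad R=\bar R=I,\qquad G=I+g\,\eta\eta^\top
\end{equation}
is at least $c_*$. The procedure may know everything except $g$.
\end{theorem}

The proof is in \ref{app:no}. Note that $c_*$ does not depend on $N$.

\begin{corollary}\label{cor:iff}
Fix dynamics satisfying (H1) in which $A_1,A_2,B_1,C_1,C_2,D_1$ are constant and deterministic, the leader has a drift channel, and $\ker B_1\cap\ker D_1=\{0\}$. Assume $(C_1+C_2)\bar\VV\subset\VV$, which holds for instance if $C_1=C_2=0$. Consider all games with these dynamics, any initial state, and weights satisfying (H2) with $G$ positive definite. This class is identified by finitely many plays if and only if
\[
\bar\VV\subset\VV .
\]
\end{corollary}

\begin{proof}
Here $\VV^+=\VV$. If $\bar\VV\subset\VV$, apply Theorem~\ref{th:mf}. Otherwise, identification would give zero regret against every follower \eqref{eq:hard}, contrary to Theorem~\ref{th:no}.
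\end{proof}

\begin{example}
Let $v=(v^1,v^2)$ and
\[
\drm X_1=(u+v^1)\drm t+\sigma_1\drm W,\qquad \drm X_2=(\bar X_1+\varepsilon X_1+v^2)\drm t+\sigma_2\drm W .
\]
For every $\varepsilon\ne0$ we have $\VV=\RR^2$. Then $27$ plays give the exact equilibrium against any follower satisfying (H2) with $G$ positive definite. For $\varepsilon=0$ we have $\bar\VV=\RR^2$ and $\VV^+=\RR\times\{0\}$, so Theorem~\ref{th:no} applies.
\end{example}

\section{Conclusion}\label{sec:end}

Random coefficients alone do not prevent exact identification of the follower's response from finitely many plays. With mean-field terms, identification remains possible under (H3) and (H4). It fails, even approximately, when the system matrices are constant, the leader has a drift channel and $\bar\VV\not\subset\VV^+$.

The positive results concern exact observations of processes. They give no rate for noisy data or finitely many sample paths, and they do not establish convergence of the neural solver of \cite{YXW}. We do not claim that the play counts are minimal. For constant matrices under (H3), the case $\bar\VV\subset\VV^+\ne\VV$ is covered by neither Theorem~\ref{th:mf} nor Theorem~\ref{th:no}.

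\begin{thebibliography}{99}\small
\bibitem{AEKY} G. Alvarez, I. Ekren, A. Kratsios, X. Yang, Neural operators can play dynamic Stackelberg games, arXiv:2411.09644.
\bibitem{GL} R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995) 59--79.
\bibitem{Gunther} L. G\"unther, K. Handwerker, F. Th\"ommes, B. Varga, S. Hohmann, Infinite-horizon inverse linear-quadratic differential games with state- and control-dependent noise, arXiv:2608.17939.
\bibitem{Heinrich} S. Heinrich, Lower bounds for the complexity of Monte Carlo function approximation, J. Complexity 8 (1992) 277--300.
\bibitem{HLO} T. Helin, M. Lassas, L. Oksanen, An inverse problem for the wave equation with one measurement and the pseudorandom source, Anal. PDE 5 (2012) 887--912.
\bibitem{HRYZ} R. Hu, D. Ralston, X. Yang, H. Zhou, Strategic inference in Stackelberg games: optimal control for revealing adversary intent, arXiv:2510.05641.
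\bibitem{JM} F. Jean, S. Maslovskaya, Inverse optimal control problem: the linear-quadratic case, Proc. IEEE Conference on Decision and Control, 2018.
\bibitem{Kalman} R. E. Kalman, When is a linear control system optimal?, J. Basic Eng. 86 (1964) 51--60.
\bibitem{LCM} J. Letchford, V. Conitzer, K. Munagala, Learning and approximating the optimal strategy to commit to, Proc. Symposium on Algorithmic Game Theory, 2009.
\bibitem{SYC} T. Sauer, J. A. Yorke, M. Casdagli, Embedology, J. Stat. Phys. 65 (1991) 579--616.
\bibitem{WX} S. Wager, K. Xu, Experimenting in equilibrium, Management Sci. 67 (2021) 6694--6715.
\bibitem{Ward} W. Ward, Y. Yu, J. Levy, N. Mehr, D. Fridovich-Keil, U. Topcu, Active inverse learning in Stackelberg trajectory games, arXiv:2308.08017.
\bibitem{WYY} Q. Wei, J. Yong, Z. Yu, Linear quadratic stochastic optimal control problems with operator coefficients: open-loop solutions, ESAIM Control Optim. Calc. Var. 25 (2019) 17.
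\bibitem{Willems} J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor, A note on persistency of excitation, Systems Control Lett. 54 (2005) 325--329.
\bibitem{Wolf} C. K. Wolf, The missing intercept: a demand equivalence approach, Amer. Econ. Rev. 113 (2023) 2232--2269.
\bibitem{WSFX} J. Wu, W. Shen, F. Fang, H. Xu, Inverse game theory for Stackelberg games: the blessing of bounded rationality, arXiv:2210.01380.
\bibitem{XX} J. Xiong, W. Xu, Mean-field stochastic linear quadratic control problem with random coefficients, arXiv:2406.04621.
\bibitem{YXW} Y. Yang, J. Xiong, Z. Wang, Stochastic mean-field LQ Stackelberg differential games with random coefficients: theory and a deep FBSDE Picard solver, arXiv:2605.12950.
\bibitem{Yong02} J. Yong, A leader-follower stochastic linear quadratic differential game, SIAM J. Control Optim. 41 (2002) 1015--1041.
\bibitem{Yong13} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, SIAM J. Control Optim. 51 (2013) 2809--2838.
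\end{thebibliography}

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{The Proof of Proposition \ref{prop:code}}\label{app:code}

Fix an orthonormal basis $(\phi_l)$ of $\cZ$ consisting of bounded elements. For $\phi\in\cZ$, let $\phi^\tau$ be $\phi$ with its process components set to zero on $[0,\tau]$. Write $z=(u,X)=\cM(v_0)$ and define the statistics
\[
d_j(\phi)=2^j\langle z,\xi_j\phi^{\tau_j}\rangle,\qquad \hat y_j=2^j\,\EE[\xi_jX(\tau_j)].
\]
Fix $e=e_i$ and $\phi=\phi_l$, and let $j\to\infty$ along $\{j:\iota(j)=i\}$. We claim that almost surely $(\hat y_j)$ is bounded and
\begin{equation}\label{eq:claim}
d_j(\phi)-\langle S\hat y_j+M^0e,\phi\rangle\to0 .
\end{equation}
Given the claim, select a convergent subsequence of $(\hat y_j)$ by a Borel rule, for example by passing to the upper limit in one coordinate after another. Let $y_i$ be its limit. Let $z_i$ have the coordinates $\lim d_j(\phi_l)$ along this subsequence. Then \eqref{eq:zi} holds.

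Below, $\tau=\tau_j$, and $c$ may depend on the game, $e$ and $\phi$, but not on $j$ or the design. Call a term \emph{negligible} if its mean square under $\bP$ is $O(2^{-j})$. Negligible terms tend to zero almost surely.

\medskip\noindent\emph{Step 1: Removing the other summands.}
Write $z=2^{-j}z^j+r^j$, where $z^j=(u^j,X^j)=M(\xi_j\one_{(\tau,T]}e)$. The remainder $r^j$ does not depend on $I_j$, and it is the response to a control of norm at most one. Since $\phi$ is bounded,
\[
\langle r^j,\xi_{j,l}\phi^\tau\rangle=\EE[\xi_{j,l}h]\quad\text{with }\|h\|_{L^2(\Omega)}\le c,
\]
where $h$ does not depend on $l$. By Bessel's inequality, the average of the squares over $l$ is at most $c8^{-j}$. The same argument applies to the state of $r^j$ at time $\tau$. Hence, up to negligible terms,
\begin{equation}\label{eq:step1}
d_j(\phi)=\langle z^j,\xi_j\phi^\tau\rangle,\qquad \hat y_j=\EE[\xi_j\zeta_j],\qquad\text{where }\zeta_j=X^j(\tau).
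\end{equation}
We have $\EE|\zeta_j|^2\le c$, so $(\hat y_j)$ is almost surely bounded. If $D_1=0$, the only input to $X^j$ on $[0,\tau]$ is the drift $B_1u^j$. Then $\EE|\zeta_j|^2\le c\tau$ and $\hat y_j\to0$.

\medskip\noindent\emph{Step 2: Removing the mean field.}
On $[\tau,T]$, the pair $z^j$ and its adjoint processes solve the follower's optimality system with initial state $\zeta_j$, leader control $\xi_je$ and $b=\sigma=0$.

Consider the optimality system of the individual game on $[\tau,T]$. Let $\Theta_0$ be its solution $(u,X,Y,Z)$ with initial state $0$ and leader control $e$. For $1\le p\le n$, let $\Theta_p$ be its solution with initial state the $p$th unit vector $\mathsf e_p$ and leader control $0$. By uniform convexity their norms are at most $c$. The individual system commutes with multiplication by $\cF_\tau$-measurable random variables. Its solution with data $(\zeta_j,\xi_je)$ is therefore
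\[
(u^\sharp,X^\sharp,Y^\sharp,Z^\sharp)=\xi_j\Theta_0+\sum_{p=1}^n\zeta_{j,p}\Theta_p .
\]

The difference of the two solutions solves the mean-field optimality system with zero initial state and additive sources. These sources are bounded linear functions of
\[
\varrho=\big(\EE X^\sharp,\ \EE u^\sharp,\ \EE[A_2^\top Y^\sharp+C_2^\top Z^\sharp]\big)\in L^2(\tau,T).
\]
The system with sources is the first-order condition of a uniformly convex LQ problem with inhomogeneous dynamics and linear cost terms. So the difference has norm at most $c\|\varrho\|$.

Because $e$ is bounded, $\zeta_j$ is the image of $\xi_j$ under a linear operator on $L^2_{\cF_\tau}$ of norm at most $c$. By (HS), $\varrho$ is the image of $\xi_j$ under an operator of Hilbert--Schmidt norm at most $c$. This operator does not depend on the design. Averaging over $I_j$ gives $\bE\|\varrho\|^2\le c8^{-j}$.

Let $s_p^\tau\in\cZ$ be the $(u,X)$ part of $\Theta_p$, extended by zero. Since $\xi_j^2=1$, we obtain, up to a negligible term,
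\begin{equation}\label{eq:step2}
d_j(\phi)=\langle s_0^\tau,\phi\rangle+\sum_{p=1}^n\EE\big[\xi_j\zeta_{j,p}\,\EE[h_p^\tau\mid\cF_\tau]\big].
\end{equation}
Here $h_p^\tau$ is the pathwise inner product of $s_p^\tau$ and $\phi$, so that $\EE h_p^\tau=\langle s_p^\tau,\phi\rangle$.

\medskip\noindent\emph{Step 3: Passing to the limit.}
The restrictions of $M^0e$ and $S\mathsf e_p$ to $[\tau,T]$ are optimal pairs of the individual game. Their states at time $\tau$ tend in $L^2$ to $0$ and $\mathsf e_p$, respectively. By stability in the initial state, $s_0^\tau\to M^0e$ and $s_p^\tau\to S\mathsf e_p$ in $\cZ$.

As $\phi$ is bounded, $h_p^\tau$ converges in $L^2(\Omega)$. Reverse martingale convergence and the triviality of $\cF_{0+}$ give $\EE[h_p^\tau\mid\cF_\tau]\to\langle S\mathsf e_p,\phi\rangle$ in $L^2(\Omega)$. Now \eqref{eq:claim} follows from \eqref{eq:step1} and \eqref{eq:step2}. \qed

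\section{The Proof of Theorem \ref{th:mf}}\label{app:mf}

\begin{proof}[The proof of Lemma \ref{lem:dyn}]
We first show that bounded adapted vectors $\alpha_1,\dots,\alpha_4$ must vanish if
\begin{equation}\label{eq:rel}
\alpha_1\cdot X+\alpha_2\cdot\bar X+\alpha_3\cdot u+\alpha_4\cdot v=0\quad\text{a.e., for all }v\in\cU_2\text{ and }(u,X)=Mv .
\end{equation}
Take $v=E_2f_l$ with $f_l(t)=E_2^\top\alpha_4\sin(lt)$. By the Riemann--Lebesgue lemma and dominated convergence, $\EE\sup_t|\int_0^tf_l\,\drm s|^2\to0$. Hence $L_2v\to0$, and $Mv\to0$ by \eqref{eq:M}. So $|E_2^\top\alpha_4|^2\sin(lt)\to0$ in $L^2$, which gives $E_2^\top\alpha_4=0$.

The last term of \eqref{eq:rel} therefore vanishes for all $v=E_2f$. By Lemma~\ref{lem:dense}, the remaining identity extends to every $(X,\zeta)\in\cX$, with $u=-\bR_w^{-1}L_1^*\bQ_w(X,\zeta)$. Take $X=0$ and pass to adjoints. Since $G$ is positive definite,
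\[
\big(L_1\bR_w^{-1}(\chi\alpha_3)\big)(T)=0\qquad\text{for every scalar }\chi\in L^2_\FF .
\]
Let $0<s<s'\le T$ and $\chi=\chi_l\one_{(s,s']}$, where $(\chi_l)$ is an orthonormal sequence of $\cF_s$-measurable signs. By (HS), the mean terms in $\bR_w$ and $L_1$ vanish as $l\to\infty$. Thus $(L_1^0(R^{-1}\alpha_3\one_{(s,s']}))(T)=0$. By \eqref{eq:Gamma}, the process $\Gamma_t(R^{-1}\alpha_3)$ is constant. So $R^{-1}\alpha_3\in\ker D_1\cap\ker B_1$, and $\alpha_3=0$.

Next, $X=\chi_l\alpha_1\one_{(s,T]}$ and (HS) give $\alpha_1=0$. Deterministic $X$ give $\alpha_2=0$. Finally \eqref{eq:rel} gives $\alpha_4=0$.

Write $Mv_k=(u^k,X^k)$. For almost every $(t,\omega)$, the vectors $(X^k,\bar X^k,u^k,v_k)(t,\omega)$, $k\ge1$, are independent centered Gaussian vectors under $\bP$ with a common covariance. This covariance is nonsingular a.e., since a measurable vector in its kernel satisfies \eqref{eq:rel}. By Fubini's theorem, almost surely the first $K$ of these vectors span $\RR^{2n+m_1+m_2}$ for almost every $(t,\omega)$.

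The drift and diffusion of $X^k$ are Borel functions of $X^k$. They are the limits in measure of $h^{-1}\EE[\Delta_hX^k\mid\cF_t]$ and $h^{-1}\EE[\Delta_hX^k\Delta_hW\mid\cF_t]$, where $\Delta_h$ is the increment over $[t,t+h]$. Pointwise least squares now gives all the matrices in \eqref{eq:state}. The play $v_0$ then gives $x$, $b$ and $\sigma$.
\end{proof}

\begin{proof}[The proof of Proposition \ref{prop:rigid}]
(i) Put
\[
\mathcal D=R^{-1}(L_1^0)^*\bQ_w^0-(R')^{-1}(L_1^0)^*\bQ_{w'}^0:\cX\to\cU_1 .
\]
Both individual residuals vanish at $z_i$, so $\mathcal D$ annihilates the state of $z_i$. By \eqref{eq:zi}, $\mathcal D$ maps the states of all $M^0e_i$ into one space of dimension at most $n$. By Lemma~\ref{lem:dense}, $\mathcal D$ has finite rank, and so does
\[
\mathcal D^*=\bQ^0_wL_1^0R^{-1}-\bQ^0_{w'}L_1^0(R')^{-1}.
\]
Let $u$ vanish on $[0,s]$, with $s>0$. Then $\mathcal D^*(\one_Fu)=\one_F\mathcal D^*u$ for $F\in\cF_s$. Since $\cF_s$ is atomless, $\mathcal D^*u\ne0$ would produce infinitely many nonzero orthogonal vectors in the range. So $\mathcal D^*u=0$. Such $u$ are dense, hence $\mathcal D^*=0$. This says that $w'\in\cW_0$.

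\smallskip
(ii) We first find a countable set of controls $u$ such that, almost surely,
\begin{equation}\label{eq:span}
\text{the vectors }\Gamma_tu\text{ span }\VV\text{ for every }t>0 .
\end{equation}
In case (a), the control $u=E_1\Phi\mathsf e_p$ gives $\Gamma_tu=t\mathsf e_p$.

In case (b) we have $\Phi\VV=\VV$ and $\Gamma_tu\in\VV$. Use the controls $\beta\one_{[0,s]}$, with $\beta$ a coordinate vector and $s$ rational. The span $F_t$ of the vectors $\Gamma_tu$ increases with $t$, and $F_{0+}=\bigcap_{t>0}F_t$ is deterministic by Blumenthal's law. Let $\eta\perp F_{0+}$ and $p=(\Phi^{-1})^\top\eta$. Since $F_t=F_{0+}$ for small $t$, there is a stopping time $\vartheta>0$ before which $\eta\cdot\Gamma_tu=0$ for all these controls. By \eqref{eq:Gamma}, the subspace
\[
N=\{a\in\RR^n:\ p\cdot a=0\text{ on }[0,\vartheta)\text{ a.s.}\}
\]
contains the ranges of $D_1$ and $B_1-C_1D_1$. Moreover
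\[
\drm(p\cdot a)=p\cdot(C_1^2-A_1)a\,\drm t-p\cdot C_1a\,\drm W,
\]
so $N$ is invariant under $C_1$ and $C_1^2-A_1$, hence under $A_1$. Thus $\VV\subset N$, and $\eta=p(0)$ is orthogonal to $\VV$. This proves \eqref{eq:span}.

Now let $w'\in\cW_0$. Put $\rho=R^{-1}R'$ and $\Xi=\Phi(T)^{-1}G^{-1}G'\Phi(T)$. Apply the identity defining $\cW_0$ to $u\one_{[0,t]}$. Its terminal component gives
\begin{equation}\label{eq:Xi}
\Xi\,\Gamma_tu=\Gamma_t(\rho u)\qquad\text{for all }u\text{ and }t .
\end{equation}
Both $\Gamma_tu$ and $\Gamma_t(\rho u)$ are $\cF_t$-measurable. By \eqref{eq:span}, $\Xi|_\VV$ is $\cF_t$-measurable for every $t>0$. It is therefore a constant linear map $\Xi_0:\VV\to\RR^n$.

The definition of $\Xi$ and the running component of the identity, combined with \eqref{eq:span} and \eqref{eq:Xi}, give
\[
G'\Phi(T)=G\Phi(T)\Xi_0,\qquad Q'\Phi=Q\Phi\,\Xi_0\qquad\text{on }\VV .
\]
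Comparing drifts and diffusions in \eqref{eq:Xi} gives
\[
\Phi^{-1}D_1\rho=\Xi_0\Phi^{-1}D_1,\qquad \Phi^{-1}(B_1-C_1D_1)\rho=\Xi_0\Phi^{-1}(B_1-C_1D_1).
\]
Since $\Phi\VV=\VV$ and $\ker B_1\cap\ker D_1=\{0\}$, these relations show that $\Xi_0=0$ implies $\Lambda w'=0$. The map $w'\mapsto\Xi_0$ is linear, so $\dim\Lambda\cW_0\le n^2$.
\end{proof}

Proposition~\ref{prop:mean} requires two lemmas on curves in $\ell^2$. A \emph{field} is a family of subspaces $F(t)\subset\ell^2$, $t\in[0,T]$, spanned by countably many measurable functions. A \emph{section} of $F$ is a measurable $h$ with $h(t)\in F(t)$ a.e. For $h\in\ell^2$ put
\[
\Pi h=\Big(\sum_i\gamma_{ik}h_i\Big)_{1\le k\le K_0}\in\RR^{K_0}
\]
whenever the series converge. The first lemma shows that a differential relation between sections can be read off from its image under $\Pi$, even when the sections depend on $\Pi$.

\begin{lemma}\label{lem:lift}
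Let $F$ be a field that does not depend on the design, with $\dim F(t)\le d$ a.e.\ and $K_0\ge2d+2$. Almost surely, $\Pi$ is defined and injective on $F(t)$ for a.e.\ $t$, and every section $h$ with $\Pi h\in H^1(0,T)$ has the following properties.
\begin{itemize}
\item[(i)] $h\in W^{1,1}(0,T;\ell^2)$.
\item[(ii)] For any section $k$, $h'=k$ if and only if $(\Pi h)'=\Pi k$.
\item[(iii)] If $\Pi h$ vanishes at an endpoint of $[0,T]$, so does $h$.
\end{itemize}
\end{lemma}

\begin{proof}
On a fixed subspace of dimension $p\le2d$, the map $\Pi$ is represented in an orthonormal basis by a standard Gaussian $K_0\times p$ matrix $\mathsf G$. We have
\[
\bE\operatorname{tr}(\mathsf G^\top\mathsf G)=K_0p,\qquad \bE\operatorname{tr}\big[(\mathsf G^\top\mathsf G)^{-1}\big]=\frac{p}{K_0-p-1}.
\]
So the least $\kappa\ge1$ with $\kappa^{-1}\|h\|\le|\Pi h|\le\kappa\|h\|$ on that subspace satisfies $\bE\kappa^2\le c(d,K_0)$.

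Let $\kappa(t)$ and $\kappa_l(t)$ be these numbers for $F(t)$ and $F(t)+F(t+1/l)$. They are jointly measurable, by Gram--Schmidt orthogonalization. By Fubini's theorem and Fatou's lemma, almost surely $\kappa\in L^2(0,T)$ and a subsequence of $(\kappa_l)$ is bounded in $L^2(0,T-1/l)$. Fix such a design and subsequence. Neither depends on $h$.

We have $\|h\|\le\kappa|\Pi h|\in L^2$. Let $\partial_lh(t)=l\,(h(t+1/l)-h(t))$, extended by zero. Then $\|\partial_lh\|\le\kappa_l|\partial_l\Pi h|$, and $\partial_l\Pi h$ converges in $L^2$. Hence $(\partial_lh)$ is uniformly integrable, and so relatively weakly compact in $L^1(0,T;\ell^2)$. Any weak limit is the distributional derivative of $h$. This proves (i).

The vector $\partial_lh(t)-k(t)$ lies in $F(t)+F(t+1/l)$. Since $(\kappa_l)$ is bounded in $L^2$, it tends to zero in measure if and only if its image under $\Pi$ does. This proves (ii).

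If $(\Pi h)(T)=0$, then $|\Pi h(t)|\le c\sqrt{T-t}$. If $h(T)\ne0$, it would follow that $\kappa(t)\ge c'(T-t)^{-1/2}$ near $T$, contradicting $\kappa\in L^2$. The other endpoint is treated in the same way.
\end{proof}

\begin{lemma}\label{lem:derived}
Let $F^0$ be a field of dimension at most $r$. There are fields $F^0\subset F^1\subset\cdots$ with $\dim F^j\le(j+1)r$ a.e., such that the derivative of every $W^{1,1}$ section of $F^j$ is a section of $F^{j+1}$.
\end{lemma}

\begin{proof}
Given $F^j$, choose a countable set $\mathcal A_j\supset\mathcal A_{j-1}$ that is $W^{1,1}$-dense among the $W^{1,1}$ sections of $F^j$, with $\mathcal A_{-1}=\emptyset$. Put
\[
U^j(t)=\spn\{h(t):h\in\mathcal A_j\},\qquad F^{j+1}(t)=F^j(t)+\spn\{h'(t):h\in\mathcal A_j\}.
\]
Take $h_1,\dots,h_p\in\mathcal A_j$. Almost every $t$ is a point of differentiability of all $h_i$, and is a limit of points $t_l\ne t$ at which the family has the same rank as at $t$. The projections onto $\spn\{h_i(t_l)\}$ then converge to the projection onto $\spn\{h_i(t)\}$. If $\sum c_ih_i(t)=0$, it follows that
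\[
\sum c_ih_i'(t)=\lim_l\frac{\sum c_ih_i(t_l)}{t_l-t}\in\spn\{h_i(t)\}\subset F^j(t).
\]
So for a.e.\ $t$, the assignment $h(t)\mapsto h'(t)$ induces a linear surjection from $U^j/U^{j-1}$ onto $F^{j+1}/F^j$. Summing the dimensions gives
\[
\dim F^{j+1}\le r+\dim U^j\le r+\dim F^j .
\]
The assertion about derivatives follows by density, since $F^{j+1}(t)$ is closed.
\end{proof}

\begin{proof}[The proof of Proposition \ref{prop:mean}]
Write $Me_i=(u^{(i)},X^{(i)})$ and define
\[
\mathsf x(t)=(2^{-i}\bar X^{(i)}(t))_i\in(\ell^2)^n,\qquad \mathsf u(t)=(2^{-i}\bar u^{(i)}(t))_i\in(\ell^2)^{m_1}.
\]
These functions are square integrable. Their components span a field $F^0$ of dimension at most $n+m_1$. By Lemma~\ref{lem:derived} and the choice of $K_0$, Lemma~\ref{lem:lift} applies to $F^n$. Fix a design for which its conclusions hold and for which the series defining $v_1,\dots,v_{K_0}$ converge absolutely.

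Let $w'\in\ker\Lambda$, and put $\mathsf p=\bar Q'\mathsf x$ and $\mathsf q=\bar R'\mathsf u$. For a test control $\hat u$, let $\hat X=L_1\hat u$, $a=\EE\hat X$ and $\beta=\EE\hat u$. Since $\hat X$ takes values in $\VV$ and the weights are symmetric, $Q'$, $R'$ and $G'$ do not contribute to $\langle\Res(w';\cdot),\hat u\rangle$. The hypothesis therefore reads
\begin{equation}\label{eq:hyp}
\int_0^T(a\cdot\Pi\mathsf p+\beta\cdot\Pi\mathsf q)\,\drm t=0\qquad\text{for all }\hat u .
\end{equation}
The conclusion is equivalent to
\begin{equation}\label{eq:goal}
\int_0^T(a\cdot\mathsf p+\beta\cdot\mathsf q)\,\drm t=0\ \text{ in }\ell^2\qquad\text{for all }\hat u .
\end{equation}

\emph{Case (a).} By density, we may take $\hat u$ bounded. For any smooth deterministic scalar function $f$ on $[0,T]$,
\[
f\hat X=L_1(f\hat u+f'E_1\hat X).
\]
Put $h=\EE[E_1\hat X]\cdot\mathsf q$ and $k=a\cdot\mathsf p+\beta\cdot\mathsf q$. Both are sections of $F^0$, and $\Pi k\in L^2$. Applying \eqref{eq:hyp} to the control $f\hat u+f'E_1\hat X$ gives $\int_0^T(f\,\Pi k+f'\,\Pi h)\drm t=0$ for all such $f$. So $(\Pi h)'=\Pi k$, and $\Pi h$ vanishes at both endpoints. Lemma~\ref{lem:lift} gives $\int_0^Tk\,\drm t=h(T)-h(0)=0$, which is \eqref{eq:goal}.

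\emph{Case (b).} Let $A=A_1+A_2$. Then $a'=Aa+B_1\beta$ and $a(0)=0$, with $\beta\in L^2(0,T)$ arbitrary. Let $y$ solve $-y'=A^\top y+\Pi\mathsf p$ with $y(T)=0$. Integration by parts turns \eqref{eq:hyp} into $B_1^\top y=-\Pi\mathsf q$.

We claim that for $j\le n-1$ and $\eta\in\sum_{i\le j}\ran(A^iB_1)$, there is a section $h_\eta$ of $F^j$ with $\Pi h_\eta=\eta\cdot y$. For $j=0$, take $h_{B_1\beta_0}=-\beta_0\cdot\mathsf q$, where $\beta_0\in\RR^{m_1}$. Suppose that $h_\eta$ is given. It belongs to $W^{1,1}$ by Lemma~\ref{lem:lift}(i), so $h_\eta'$ is a section of $F^{j+1}\subset F^n$. By Lemma~\ref{lem:lift}(ii),
\[
\Pi(-h_\eta'-\eta\cdot\mathsf p)=A\eta\cdot y .
\]
This gives the induction step.

Since $\Pi$ is injective on $F^n$, the section $h_\eta$ is unique and linear in $\eta\in\bar\VV$, and $h_\eta'=-h_{A\eta}-\eta\cdot\mathsf p$. Also $h_\eta(T)=0$, by Lemma~\ref{lem:lift}(iii). As $a(t)\in\bar\VV$,
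\[
\frac{\drm}{\drm t}\,h_{a(t)}(t)=h_{Aa+B_1\beta}-h_{Aa}-a\cdot\mathsf p=-\beta\cdot\mathsf q-a\cdot\mathsf p .
\]
Integrating over $[0,T]$ gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[The proof of Theorem \ref{th:mf}]
Stage I is correct almost surely, by Proposition~\ref{prop:code} and Lemma~\ref{lem:dyn}. Stage II is then feasible, because $w/\delta$ solves \eqref{eq:fit}.

Let $\cW_k$ consist of those $w'\in\cW_0$ with $\Res(w';Mv_i)=0$ for $1\le i\le k$. Let $\cW_\infty$ consist of those with $\Res(w';Mv)=0$ for all $v$, and put $d_k=\dim(\cW_k/\cW_\infty)$. Proposition~\ref{prop:mean} gives $\cW_{K_0}\cap\ker\Lambda\subset\cW_\infty$ almost surely. With Proposition~\ref{prop:rigid}(ii), this yields $d_{K_0}\le n^2$.

Fix $v_1,\dots,v_k$ with $0<d_k<\infty$, and take $w'\in\cW_k\setminus\cW_\infty$. The controls $v$ with $\Res(w';Mv)=0$ form a proper closed subspace, so $d_{k+1}<d_k$ for almost every $v_{k+1}$. The events $\{d_k\ge p\}$ are projections of Borel sets, with $\cW$ regarded as a Borel subset of an $L^2$ space. They are therefore universally measurable, and Fubini's theorem applies. We conclude that $d_{K_0+n^2}=0$ almost surely.

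By Proposition~\ref{prop:rigid}(i), the weights $w'$ selected in Stage II lie in $\cW_K=\cW_\infty$. Lemma~\ref{lem:dense} then gives
\[
\bR_{w'}^{-1}L_1^*\bQ_{w'}=\bR_w^{-1}L_1^*\bQ_w\qquad\text{on }\cX .
\]
The fitted and the true follower have the same optimality condition and the same dynamics. Hence they have the same response map, and the leader has the same Stackelberg control against both.

It remains to check measurability. Testing \eqref{eq:fit} against a basis of $\cU_1$ gives countably many equations $\psi_i(w')=0$, whose coefficients $\psi_i\in L^1$ are Borel functions of the data. Let $\mathcal K_L$ be the set of positive semidefinite weights with $R'\ge I$ and $L^\infty$ norm at most $L$. It is convex and weakly compact in $L^2$, and each $\psi_i$ is weakly continuous on it. The minimizer and the minimum over $\mathcal K_L$ of
\[
\|w'\|_{L^2}^2+l\sum_{i\le l}\psi_i(w')^2
\]
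depend continuously on $\psi_1,\dots,\psi_l$, by strong convexity. As $l\to\infty$, the minima stay bounded exactly when \eqref{eq:fit} has a solution in $\mathcal K_L$. In that case the minimizers converge to the solution of least norm. Thus Stage II is Borel. So is Stage III, since the response to each $v$ is continuous under bounded convergence in measure of the matrices and weights with $R'\ge I$, together with norm convergence of $x,b,\sigma$. Where a stage is undefined, the rule returns the zero map.
\end{proof}

\section{The Proof of Theorem \ref{th:no}}\label{app:no}

Choose a unit vector $\eta\perp\VV^+$ that is not orthogonal to $\bar\VV$. By \eqref{eq:spaces}, $\eta\cdot(L_1u)(T)$ is deterministic, so it equals $\langle\ell,u\rangle$ for some $\ell\in\cU_1$. We have $\ell\ne0$, because $\bar\VV$ is the reachable space of the mean. Let $\bR,\bQ$ be the operators of the follower \eqref{eq:hard} with $g=0$. Let $(u_*(v),X_*(v))$ be his response, and put
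\[
H=\bR+L_1^*\bQ L_1,\qquad \kappa=\langle\ell,H^{-1}\ell\rangle,\qquad \chi(v)=\eta\cdot X_*(v)(T).
\]
Since $\langle Hu,u\rangle\ge\langle\ell,u\rangle^2$, we have $0<\kappa\le1$. Below, $\|g\|$ is the norm in $L^2(\Omega)$, and constants do not depend on $g$, $N$ or the procedure.

\medskip\noindent\emph{Step 1: Each play reveals one number.}
For general $g$, the optimality condition is $\bR u+L_1^*\bQ X+\theta\ell=0$, where $\theta=\EE[g\,\eta\cdot X(T)]$. Hence
\begin{equation}\label{eq:theta}
u=u_*(v)-\theta H^{-1}\ell,\qquad \eta\cdot X(T)=\chi(v)-\kappa\theta,\qquad \theta=\theta_g(v)=\frac{\EE[g\chi(v)]}{1+\kappa\EE g}.
\end{equation}
Once $\EE g$ is given, the outcome of a play is a known function of the single linear measurement $\EE[g\chi(v)]$.

\medskip\noindent\emph{Step 2: The leader's cost.}
We use the following result of \cite{Yong13}. For deterministic coefficients and weights satisfying (H2), with $b=\sigma=0$ and $v=0$, the optimal control has the form $\Theta(X-\bar X)+\bar\Theta\bar X$, with bounded deterministic gains that do not depend on $x$. The optimal mean then solves a linear differential equation, so $x\mapsto\bar X(T)$ is invertible. By superposition, we can choose $x$ in our game with $\EE\chi(0)\ne0$.

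Take $Q_2=0$, $\bar Q_2=\varepsilon I$, $R_2=\bar R_2=\varepsilon^{-1}I$ and $G_2=\eta\eta^\top$. Let $F(v,\theta)$ be the leader's cost when the follower uses $u_*(v)-\theta H^{-1}\ell$. It is quadratic in $(v,\theta)$ and uniformly convex in $v$. Let $v^g$ minimize $F(v,\theta_g(v))$, so that $v^0$ minimizes $F(\cdot,0)$. As $\varepsilon\to0$, we have $v^0\to0$ and
\[
\mu:=F_\theta(v^0,0)\to-2\kappa\,\EE\chi(0)\ne0 .
\]
Fix $\varepsilon$ with $\mu\ne0$.

\medskip\noindent\emph{Step 3: A good control estimates $g$.}
Let $\cT:\cU_2\to L^2(\Omega)$ be the linear part of $\chi$. The first-order condition at $(v^g,\theta_g(v^g))$ is
\[
F_v+F_\theta\,\frac{\cT^*g}{1+\kappa\EE g}=0 .
\]
By coercivity, $v^g$ is bounded uniformly over $|g|\le1/2$. So $\theta_g(v^g)=O(\|g\|)$, and the first-order condition gives $v^g-v^0=O(\|g\|)$. Substituting this back, we obtain
\begin{equation}\label{eq:expand}
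F_{vv}(v^g-v^0)+F_{v\theta}\,\EE[g\chi(v^0)]+\mu\,\cT^*g=O(\|g\|^2).
\end{equation}

Let $h$ be centered, square integrable and $\cF_{T/2}$-measurable. Put $f(t)=e^{A_1^\top(T-t)}\eta$ and $v=hE_2f\one_{(T/2,T]}$. Let $\Psi$ vanish on $[0,T/2]$ and then solve
\[
\drm\Psi=(A_1\Psi+f)\drm t+C_1\Psi\,\drm W .
\]
It is independent of $h$, so $h\Psi$ has mean zero and $L_2v=h\Psi$. The follower changes $\eta\cdot X(T)$ only by a constant. Therefore
\[
\EE[h\,\cT v]=\|h\|^2\,\eta\cdot\EE\Psi(T)=\|h\|^2\int_{T/2}^T|f|^2\drm t .
\]
Since $\|v\|\le c\|h\|$, the operator $\cT^*$ is bounded below on the space of such $h$. It has a bounded left inverse there.

Apply this left inverse to \eqref{eq:expand}, after writing $g=\EE g+h$. From any control $\hat v$ and the two numbers $\EE g$ and $\EE[g\chi(v^0)]$, we obtain by a continuous affine rule an estimate $\hat g$ with
\begin{equation}\label{eq:ghat}
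\|\hat g-g\|\le c_1\big(\|\hat v-v^g\|+\|g\|^2\big).
\end{equation}

\medskip\noindent\emph{Step 4: No procedure estimates $g$.}
Partition $\Omega$ into $d=2(N+2)$ events $\Omega_i\in\cF_{T/2}$ of equal probability. Let $0<a\le1/2$ and $g=a\sum_is_i\one_{\Omega_i}$. Under $\bP$, draw $s$ independently of the seed, with density
\[
p(s)=\prod_{i=1}^d\cos^2(\pi s_i/2)\quad\text{on }[-1,1]^d .
\]
Extended by zero, $p$ is $C^1$ on $\RR^d$, and $\bE|\nabla\log p(s)|^2=d\pi^2$.

Give the procedure the two numbers of Step 3 at the outset. By \eqref{eq:theta}, all its information is then a function of the seed and of $N+2$ adaptively chosen linear forms of $s$. Condition on the seed and on these values successively. By Fubini's theorem, the conditional law of $s$ has density proportional to $p$ on an affine subspace of dimension at least $d/2$. Let $P$ be the orthogonal projection onto its direction space. For any estimate $\hat s$ based on this information, integration by parts on the subspace gives
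\[
\bE\big[(\hat s-s)\cdot P\nabla\log p(s)\ \big|\ \text{information}\big]=\operatorname{rank}P\ge d/2 .
\]
The Cauchy--Schwarz inequality yields $\bE|\hat s-s|^2\ge d/(4\pi^2)$. Apply this to the orthogonal projection of $\hat g$ onto the span of the $\one_{\Omega_i}$. We find
\[
\bE\|\hat g-g\|^2\ge\frac{a^2}{4\pi^2}.
\]
By \eqref{eq:ghat} and $\|g\|\le a$,
\[
\big(\bE\|\hat v-v^g\|^2\big)^{1/2}\ge\frac{a}{2\pi c_1}-a^2 .
\]
Fix $a=\min\{1/2,\,1/(4\pi c_1)\}$, so that the right side is at least $a/(4\pi c_1)$. By uniform convexity, the regret is at least $\varepsilon^{-1}\|\hat v-v^g\|^2$. Its average over $s$ and the seed is therefore at least
\[
c_*=\frac{a^2}{\varepsilon(4\pi c_1)^2}.
\]
Hence some value of $s$ gives expected regret at least $c_*$, and $c_*$ does not depend on $N$. \qed

\end{document}
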